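# Quasi-Concavity, Convexity of Optimal Actions, and the Ranking of Experiments with Multidimensional Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare experiments on a finite state space in four nested classes of decision problems: problems with at most $d+1$ actions, and problems with actions in $\mathbb R^d$ that are concave, quasi-concave under every belief, or have a convex set of optimal actions under every belief. The four rankings differ already for $d=2$. Moreover, if the number of states may depend on $D$, dominance for one class in dimension $D$ does not imply dominance for the next class in dimension two. In large samples, for generic pairs of experiments with bounded likelihood ratios, the four rankings coincide for every $d$. They are then determined by the multivariate Rényi divergences with at most $d+1$ positive exponents.

---

This paper asks which experiments are better for a decision maker whose action has several dimensions. For scalar actions the answer is known. Under mild conditions, convexity of the optimal sets implies quasi-concavity (Chen, 2026), and quasi-concave problems rank experiments as binary-action problems do (Chen, 2025). We prove two results for actions in $\mathbb R^d$ and finitely many states.

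First, the equivalences fail in the plane, and no fixed number of extra dimensions restores them. For every $D\ge2$, there are two experiments on $2D+2$ states such that the first is at least as good in every quasi-concave problem in $\mathbb R^D$, while the second is strictly better in a smooth planar problem whose optimal action is always unique. With $2^D+2$ states, the same gap separates concave from quasi-concave problems.

Second, all the equivalences return in large samples, for generic pairs of experiments with bounded likelihood ratios. If one experiment dominates the other in problems with $d+1$ actions, then beyond some sample size it dominates in every problem in $\mathbb R^d$ with convex optimal sets. The dominance is exact, and the sample size does not depend on the problem or the prior.

## 1. Basic Setting

The state space $\Theta$ has $m\ge2$ elements. We let $\Delta$ denote the set of beliefs, $\Delta^\circ$ the full-support beliefs, $\bar p$ the uniform belief, and $e_i$ the point mass on state $i$.

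A *decision problem* $\{A,u\}$ has a nonempty compact action set $A$ in a Euclidean space and a payoff $u(a,\theta)$ that is continuous in $a$. For $z\in\mathbb R^m_+$, let
$$u(a,z):=\sum_\theta z_\theta u(a,\theta),\qquad V(z):=\max_{a\in A}u(a,z),$$
and let $A^*(z)$ be the set of maximizers. We identify functions of beliefs with their homogeneous extensions of degree one.

**Definition 1.** For $d\ge1$, a decision problem belongs to

- $\mathsf{FIN}_d$ if $|A|\le d+1$;
- $\mathsf{CON}_d$ if $A\subset\mathbb R^d$ is convex and $u(\cdot,\theta)$ is concave for each $\theta$;
- $\mathsf{QCC}_d$ if $A\subset\mathbb R^d$ is convex and $u(\cdot,p)$ is quasi-concave for each $p\in\Delta$;
- $\mathsf{OPT}_d$ if $A\subset\mathbb R^d$ and $A^*(p)$ is convex for each $p\in\Delta$;
- $\mathsf{SQC}_d$ (statewise quasi-concave) if $A\subset\mathbb R^d$ is convex and $u(\cdot,\theta)$ is quasi-concave for each $\theta$.

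Allowing lotteries turns a problem in $\mathsf{FIN}_d$ into one in $\mathsf{CON}_d$ without changing $V$. In this sense,
$$\mathsf{FIN}_d\subset\mathsf{CON}_d\subset\mathsf{QCC}_d\subset\mathsf{OPT}_d\cap\mathsf{SQC}_d .$$

An *experiment* $F=(F_\theta)_\theta$ is a family of signal distributions with densities $f=(f_\theta)_\theta$. Its value under prior $q$ is $\int V((q_\theta f_\theta)_\theta)$. For a class $\mathsf X$, we write $F\succeq_{\mathsf X}G$ if $F$ has at least the value of $G$ for every problem in $\mathsf X$ and every $q\in\Delta^\circ$. A change of prior amounts to multiplying each $u(\cdot,\theta)$ by a positive constant, which preserves all five classes.

We call $F$ *$B$-bounded* if its densities are positive and $|\log(f_i/f_j)|\le B$ for all $i,j$, and *bounded* if this holds for some $B$. We let $F^n$ denote $n$ conditionally independent draws from $F$.

## 2. Non-equivalence of Concavity, Quasi-concavity, and Convexity

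**Theorem 1.** *Let $D\ge2$. In each of the following cases there are bounded experiments $F,G$, with finitely many signals, that have the stated property.*

*(a) With $6$ states, $F\succeq_{\mathsf{FIN}_D}G$ holds and $F\succeq_{\mathsf{CON}_2}G$ fails.*

*(b) With $2^D+2$ states, $F\succeq_{\mathsf{CON}_D}G$ holds and $F\succeq_{\mathsf{QCC}_2}G$ fails.*

*(c) With $2D+2$ states, $F\succeq_{\mathsf{SQC}_D}G$ holds, hence so does $F\succeq_{\mathsf{QCC}_D}G$, and $F\succeq_{\mathsf{OPT}_2}G$ fails. It fails in a problem with smooth payoffs on a disc and a unique optimal action under every belief.*

Part (a) is close to the classical fact that comparison by $k$-action problems (Blackwell, 1953) is weaker than Blackwell's order; see Torgersen (1991). The substance is in (b) and (c). Finocchiaro, Frongillo, and Waggoner (2021) give lower bounds on the dimension of a single convex loss that reproduces given optimal decisions. Here we must exclude all sums of low-dimensional value functions and their limits, and in (c) the competing payoffs need not be concave.

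The number of states in (c) is optimal up to a factor of two. Indeed, every value function arises from a problem in $\mathsf{CON}_{m-1}$. To see this, let $K$ be the convex hull of the payoff vectors, let $a$ range over the projection of $K$ onto $\mathbf 1^\perp$, and pay $a_\theta+\max\{t: a+t\mathbf 1\in K-\mathbb R^m_+\}$ in state $\theta$.

### 2.1. From Value Functions to Experiments

Call a problem *regular* if $A\subset\mathbb R^2$ is a closed disc, $u$ is smooth in $a$, and:

1. each $p\in\Delta^\circ$ has a unique optimal action $a(p)$, which is interior to $A$, and $\nabla^2u(a(p),p)$ is negative definite;
2. at each interior $a$, the vectors $(\nabla u(a,\theta),\nabla^2u(a,\theta))\in\mathbb R^5$, $\theta\in\Theta$, span $\mathbb R^5$.

The value function of a regular problem has no nontrivial decomposition. The argument is a version of Osband's principle for scoring rules (see Fissler and Ziegel, 2016).

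**Lemma 1.** *The value function $V$ of a regular problem is smooth on $\Delta^\circ$ and has infinitely many distinct gradients. If $W$ and $V-W$ are convex on $\Delta^\circ$, then $W-cV$ is affine for some constant $c$.*

*Proof.* We work on $\mathbb R^m_{++}$. Let $J(a)$ be the $2\times m$ matrix with columns $\nabla u(a,\theta)$; it has rank two. By Berge's theorem and the implicit function theorem, $a(z)$ is smooth, with derivative $-[\nabla^2u]^{-1}J$. Hence $a(\cdot)$ is a submersion onto a connected open set $\Omega$. The envelope theorem gives $\nabla V(z)=u(a(z),\cdot)$, which proves the first assertion.

Since $V$ is smooth and both $W$ and $V-W$ are convex, $W$ has a locally Lipschitz gradient. Each fiber $\{z:a(z)=a\}$ is convex and $V$ is affine on it, so $W$ is affine on it as well. The tangent plane to $W$ at the midpoint of a segment in the fiber therefore supports $W$ at both endpoints. Thus $\nabla W(z)=v(a(z))$ for some $v:\Omega\to\mathbb R^m$. Composing with smooth local sections of $a(\cdot)$ shows that $v$ is locally Lipschitz.

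For $z$ in the fiber over $a$, we have $z\cdot v(b)\le W(z)=z\cdot v(a)$ for all $b\in\Omega$. Hence $\sum_\theta z_\theta\nabla v_\theta(a)=0$ wherever $v$ is differentiable. The fiber has codimension two and lies in $\ker J(a)$, so it spans $\ker J(a)$. Consequently, almost everywhere,
$$\nabla v_\theta(a)=M(a)\nabla u(a,\theta)\quad\text{for all }\theta,$$
where $M$ is a locally bounded measurable $2\times2$ matrix. Taking the curl in the sense of distributions, and writing $u$ for $u(\cdot,\theta)$, we obtain
$$(\partial_1M_{21}-\partial_2M_{11})\,\partial_1u+(\partial_1M_{22}-\partial_2M_{12})\,\partial_2u+M_{21}\,\partial_{11}u+(M_{22}-M_{11})\,\partial_{12}u-M_{12}\,\partial_{22}u=0 .$$

By condition 2, the $m\times5$ matrix of derivatives of $u$ has a smooth left inverse, so all five coefficients vanish. The last three give $M=cI$, and the first two then give $\nabla c=0$. Since $\Omega$ is connected, $c$ is constant, and so is $\nabla W-c\nabla V$. ∎

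Let $\mathsf X$ be one of $\mathsf{FIN}_D$, $\mathsf{CON}_D$, $\mathsf{SQC}_D$. Let $\overline{\mathsf X}$ be the set of locally uniform limits on $\Delta^\circ$ of value functions of problems in $\mathsf X$. This set contains the affine functions. It is closed under such limits, positive scaling, and the addition of affine functions.

The next lemma follows the proof of Milman's converse to the Krein–Milman theorem, using a cap in the sense of Choquet (see Phelps, 2001).

**Lemma 2.** *Suppose a regular problem has value function $V\notin\overline{\mathsf X}$. Then there are bounded experiments $F\succeq_{\mathsf X}G$ with finitely many signals such that, under some full-support prior, $G$ is strictly better in this problem.*

*Proof.* Let $Z$ be the convex cone of finite sums of members of $\overline{\mathsf X}$. We claim that $V$ is not in the pointwise closure of $Z$.

Otherwise, some sequence $S_k\in Z$ converges to $V$ on a countable dense set, and hence locally uniformly (Rockafellar, 1970, Theorem 10.8). Subtract from $V$, and from each summand of each $S_k$, a supporting affine function at $\bar p$. All these functions become nonnegative, and convergence persists because $V$ is differentiable.

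Exhaust $\Delta^\circ$ by the interiors of increasing compact sets $C_r$. Choose $\varepsilon_r>0$ such that the functional $\mu(W):=\sum_r\varepsilon_r\int_{C_r}W$ satisfies $\mu(S_k)\le1$ for all $k$. The set
$$\mathcal K:=\{W\in\overline{\mathsf X}:W\ge0,\ \mu(W)\le1\}$$
is closed. It is locally uniformly bounded, because a convex function at a point is at most its average over a ball centered there. Hence $\mathcal K$ is compact and metrizable.

After rescaling its summands, each $S_k$ is the mean of a probability measure on $\mathcal K$. A weak limit $\lambda$ of these measures satisfies $V=\int W\,d\lambda(W)$. Since $V$ is not affine, the support of $\lambda$ contains a non-affine function $W_0$.

For each open neighborhood $\mathcal N$ of $W_0$, Lemma 1 places $\lambda(\mathcal N)^{-1}\int_{\mathcal N}W\,d\lambda$ in the finite-dimensional space spanned by $V$ and the affine functions. Shrinking $\mathcal N$ shows that $W_0-cV$ is affine for some $c$. As $W_0$ and $V$ are convex and not affine, $c>0$. Thus $V\in\overline{\mathsf X}$, a contradiction.

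By the claim and the Hahn–Banach theorem, some finitely supported signed measure $\nu$ on $\Delta^\circ$ satisfies $\int V\,d\nu<0\le\int W\,d\nu$ for all $W\in Z$. It annihilates affine functions. After scaling, its positive and negative parts are therefore probability measures with a common mean $q\in\Delta^\circ$. Let $F$ and $G$ induce these two distributions of posteriors from the prior $q$. Then $F\succeq_{\mathsf X}G$, since $\mathsf X$ is invariant under changes of prior, and $G$ is strictly better for $V$. ∎

To show that $V\notin\overline{\mathsf X}$, we use the following observation.

**Lemma 3.** *Let problems $\{A_r,u_r\}$ have value functions $V_r\to V$ locally uniformly on $\Delta^\circ$, where $V$ is continuous on $\Delta$. Fix finitely many beliefs $p^l\in\Delta^\circ$ at which $V$ is differentiable, and let $b_r^l\in A_r^*(p^l)$.*

*(i) The payoff vector $u_r(b^l_r,\cdot)$ converges to $\nabla V(p^l)$.*

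*(ii) If the problems are statewise quasi-concave and $P_r:=\operatorname{conv}\{b^l_r\}_l$, then $\limsup_r\max_{b\in P_r}u_r(b,p)\le V(p)$ for every $p\in\Delta$.*

*Proof.* The vector $u_r(b^l_r,\cdot)$ is a subgradient of $V_r$ at $p^l$, so (i) is convergence of subgradients (Rockafellar, 1970, Theorem 24.5).

By (i) and statewise quasi-concavity, all payoffs on $P_r$ exceed a constant $-c$ that is independent of $r$. For $b\in P_r$ and $\tau\in(0,1)$, we thus have $(1-\tau)u_r(b,p)-\tau c\le V_r((1-\tau)p+\tau\bar p)$. Let $r\to\infty$ and then $\tau\to0$. ∎

### 2.2. Concavity versus Quasi-concavity

We now prove Theorem 1(b). Let $N:=2^D+1\ge5$ and $\Theta=\{0,\dots,N\}$. Regard the open unit disc as the Klein model of the hyperbolic plane. Its geodesics are chords, and
$$\cosh\operatorname{dist}(a,x)=\frac{1-a\cdot x}{\sqrt{(1-|a|^2)(1-|x|^2)}} .$$
Fix $\rho>0$. Put $x_0=0$, and space $x_1,\dots,x_N$ equally on the circle of hyperbolic radius $\rho$ about $0$. Let $A$ be the closed disc of hyperbolic radius $\rho+1$ about $0$, and set
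$$u(a,\theta):=-\log\cosh\operatorname{dist}(a,x_\theta).$$
Write $V_\rho$ for the value function.

*Step 1: The problem is regular and belongs to $\mathsf{QCC}_2$.* Parametrize a chord by hyperbolic arc length $t$. By the hyperbolic Pythagorean theorem, $u(\cdot,\theta)$ equals a constant minus $\log\cosh(t-t_\theta)$ for some $t_\theta$. Hence $u(\cdot,p)$ has a negative second derivative in $t$, and it is quasi-concave on every chord.

Since $u(\cdot,p)$ tends to $-\infty$ at the unit circle, it has a unique maximizer in the open unit disc, and its Hessian there is negative definite. The first-order condition rearranges to
$$a=\frac{\sum_\theta w_\theta x_\theta}{\sum_\theta w_\theta},\qquad w_\theta=\frac{p_\theta}{1-a\cdot x_\theta}.$$
The maximizer therefore lies within distance $\rho$ of $0$.

Put $y_\theta:=x_\theta/(1-a\cdot x_\theta)$. Up to a term independent of $\theta$, the pair $(\nabla u,\nabla^2u)$ at $(a,\theta)$ is $(y_\theta,y_\theta y_\theta^\top)$. If condition 2 failed, a nonzero polynomial of degree at most two would vanish at all $y_\theta$. Since $x\mapsto x/(1-a\cdot x)$ is projective, the same would hold for the $x_\theta$. But no conic contains five points of a circle together with its center.

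*Step 2: The limit as $\rho\to\infty$.* Let $r=\operatorname{dist}(a,0)\le\rho$, and let $x_i$, $i\ge1$, be closest to $a$ in angle. If $x_j$, $j\geq 1$, makes angle $\phi$ with $a$, then
$$\cosh\operatorname{dist}(a,x_j)=\cosh r\,\cosh\rho\,(1-\tanh r\tanh\rho\cos\phi).$$
For $j\notin\{0,i\}$ we have $|\phi|\ge\pi/N$, so $u(a,j)=-\rho-r+O(1)$. Also $u(a,0)=-r+O(1)$ and $u(a,i)\le-\rho+r+O(1)$. The error terms depend only on $N$. Hence
$$u(a,p)\le-\rho(1-p_0)+r(2p_i-1)+O(1),$$
with equality up to $O(1)$ at $a=0$ and at $a=x_i$. It follows that, uniformly in $p$,
$$\frac{V_\rho(p)}{\rho}+1-p_0\ \longrightarrow\ V_*(p):=\max\{0,\ 2p_1-1,\dots,\ 2p_N-1\}.$$
This limit is essentially the problem of classification with an option to abstain (Ramaswamy, Tewari, and Agarwal, 2018).

*Step 3: $V_*\notin\overline{\mathsf{CON}_D}$.* We adapt the volume argument of Danzer and Grünbaum (1962). Suppose that problems in $\mathsf{CON}_D$ approximate $V_*$. Apply Lemma 3 to beliefs $p^i\in\Delta^\circ$ with $p^i_i>1/2$, for $i=1,\dots,N$. In the limit, $b^i_r$ pays $1$ in state $i$ and $-1$ in all other states.

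Choose $\gamma\in(0,1/2)$ with $N\gamma^D>1$, and let $P_r^i:=(1-\gamma)b^i_r+\gamma P_r\subset P_r$. By concavity, $u_r(\cdot,i)\ge1-2\gamma-o(1)$ on $P^i_r$. Since $V_*((e_i+e_j)/2)=0$ for $i\ne j$, Lemma 3(ii) shows that the sets $P^i_r$ are pairwise disjoint for large $r$. Comparing volumes in the affine hull of $P_r$ gives $N\gamma^D\le1$, a contradiction.

By Steps 2 and 3, $V_\rho\notin\overline{\mathsf{CON}_D}$ for large $\rho$. Lemma 2 now yields (b). ∎

### 2.3. Quasi-concavity versus Convexity of Optimal Actions

We now prove Theorem 1(c), and obtain (a) along the way. The example is a slightly nonlinear least-squares problem.

Let $k:=D+1\ge3$ and $H:=k+3$. For $i=1,\dots,k$, let $\ell_i(a):=a_1+ia_2$. For an integer $T$, let $\mathcal G:=\{1/T,2/T,\dots,1\}^2$. Fix a smooth function $\chi$ with $\chi(0)=1$, supported in the disc of radius $1/3$. Given signs $\sigma=(\sigma_{x,i})\in\{\pm1\}^{\mathcal G\times\{1,\dots,k\}}$, define
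$$h_i(a):=\ell_i(a)+\varepsilon T^{-2}\sum_{x\in\mathcal G}\sigma_{x,i}\,\chi(T(a-x)).$$
The perturbation is supported in $[0,2]^2$. Its derivatives of order at most two are $O(\varepsilon)$, uniformly in $T$ and $\sigma$. The $2k$ states are $(i,+)$ and $(i,-)$, and
$$u(a,(i,\pm)):=-(h_i(a)\mp H)^2 .$$

*Step 1: The problem is regular on a large disc if $\varepsilon\in[0,1]$ is small enough in terms of $k$.* For $p\in\Delta^\circ$, let $w_i:=p_{i,+}+p_{i,-}$ and $y_i:=H(p_{i,+}-p_{i,-})/w_i\in(-H,H)$. Maximizing $u(\cdot,p)$ amounts to minimizing the loss
$$\sum_iw_i\,(h_i(a)-y_i)^2 .$$

Let $w_i\ge w_j$ be the two largest weights. For small $\varepsilon$, the map $(h_i,h_j)$ is a diffeomorphism of $\mathbb R^2$, and we use it as a coordinate system. In these coordinates, terms $i$ and $j$ together have Hessian at least $2w_jI$. For any other $l$, the Hessian of $h_l$ is $O(\varepsilon)$ and vanishes outside the image of $[0,2]^2$, on which $h_l-y_l$ is bounded. Term $l$ therefore has Hessian at least $-O(\varepsilon)w_jI$. Hence the loss is strongly convex in these coordinates, and it has a unique, nondegenerate minimizer.

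The loss is $O(w_j)$ at the point where $(h_i,h_j)=(y_i,y_j)$. So $h_i-y_i$ and $h_j-y_j$ are $O(1)$ at the minimizer. One closed disc $A$ thus contains all minimizers in its interior.

Finally, fix $a$. Up to constants, the payoffs span $h_i$ and $(h_i-h_i(a))^2$. At $a$, the latter has zero gradient and Hessian $2\nabla h_i\nabla h_i^\top$. Three pairwise independent gradients span $\mathbb R^2$, and their outer products span the symmetric matrices. This gives condition 2.

Taking $k=3$ and $\varepsilon=0$ produces a regular problem in $\mathsf{CON}_2$ with six states. Its value function has infinitely many gradients, so by Lemma 3(i) it lies outside $\overline{\mathsf{FIN}_D}$ for every $D$. Lemma 2 yields (a).

We return to $k=D+1$, fix a small $\varepsilon>0$, and write $V_\sigma$ for the value function.

*Step 2: If $V_\sigma\in\overline{\mathsf{SQC}_D}$, then there are points $b^x\in\mathbb R^D$ and affine functions $c_{i,y}$ on $\mathbb R^D$, indexed by $i$ and by $y\in\{1/T,2/T,\dots,k+1\}$, such that*
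$$\operatorname{sign}c_{i,\ell_i(x)}(b^x)=\sigma_{x,i}\quad\text{for all }x\in\mathcal G\text{ and all }i.\tag{1}$$

Each $x\in\mathcal G$ is optimal under the belief with $w_i=1/k$ and $y_i=h_i(x)$. Lemma 3(i) gives actions $b^x_r$ of the approximating problems whose payoff vectors converge to $u(x,\cdot)$.

Fix $i$ and $y$, and put $\kappa:=\varepsilon T^{-2}$. Let $C_r^\pm$ be the convex hull of those $b^x_r$ with $\ell_i(x)=y$ and $\sigma_{x,i}=\pm1$. For these $x$ we have $h_i(x)=y\pm\kappa$. By statewise quasi-concavity, any $b\in C^+_r\cap C^-_r$ would satisfy both inequalities
$$u_r(b,(i,\pm))\ge-(H\mp y-\kappa)^2-o(1).$$
Let $p$ put probability $p_\pm=(H\pm y)/(2H)$ on $(i,\pm)$. Then $V_\sigma(p)\le-p_+(H-y)^2-p_-(H+y)^2$. Thus $u_r(b,p)$ would exceed $V_\sigma(p)$ by a fixed positive amount, contrary to Lemma 3(ii).

For large $r$, the polytopes $C_r^+$ and $C^-_r$ are therefore disjoint for all $i,y$. Strictly separating them gives (1). If one of them is empty, we use a constant function.

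*Step 3: For large $T$, some $\sigma$ admits no representation (1).* We count sign patterns, in the manner of Alon, Frankl, and Rödl (1985). Warren (1968) shows that $s$ real polynomials of degree at most $k$ in $v\le s$ variables attain at most $(4eks/v)^v$ sign vectors in $\{\pm1\}^s$.

The affine functions on $\mathbb R^D$ form a space of dimension $k$. After a small perturbation that preserves (1), we may assume that for each $x$ the functions $c_{i,\ell_i(x)}$ form a basis of this space, and that all coefficients in the expansion
$$1=\sum_i\lambda_{x,i}\,c_{i,\ell_i(x)}$$
are nonzero. By Cramer's rule, the signs of the $\lambda_{x,i}$ are determined by the signs of $s=(k+1)T^2$ determinants. These are polynomials of degree at most $k$ in the $v=k^2(k+1)T$ coefficients of the $c_{i,y}$. Hence only $e^{O(T\log T)}$ arrays $(\operatorname{sign}\lambda_{x,i})$ can occur.

Evaluating the expansion at $b^x$ shows that $(\sigma_{x,i})_i\ne(-\operatorname{sign}\lambda_{x,i})_i$ for every $x$. The number of $\sigma$ satisfying (1) is thus at most
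$$e^{O(T\log T)}(2^k-1)^{T^2},$$
which is less than $2^{kT^2}$ for large $T$.

Fix $T$ and $\sigma$ with $V_\sigma\notin\overline{\mathsf{SQC}_D}$. Replace the payoff by $(1-\tau)u(a,\theta)+\tau u(a,\bar p)$, with $\tau\in(0,1)$. The new problem is regular, and its optimal action is unique under every $p\in\Delta$. Its value function tends to $V_\sigma$ as $\tau\to0$, so it lies outside $\overline{\mathsf{SQC}_D}$ for small $\tau$. Lemma 2 yields (c). ∎

## 3. Equivalence in Large Samples

For $\alpha\in\mathbb R^m$ with $\sum_\theta\alpha_\theta=1$, write $z^\alpha:=\prod_\theta z_\theta^{\alpha_\theta}$ and $\Lambda_F(\alpha):=\log\int f^\alpha$. The *multivariate Rényi divergences* are
$$R_\alpha(F):=\frac{\Lambda_F(\alpha)}{\max_\theta\alpha_\theta-1},$$
where $\alpha\notin\{e_1,\dots,e_m\}$ either is nonnegative or has exactly one positive coordinate. Let $I_d$ be the set of those $\alpha$ that have at most $d+1$ positive coordinates, and put
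$$\eta_d(F,G):=\inf_{\alpha\in I_d}\big[R_\alpha(F)-R_\alpha(G)\big].$$

For a state $i$ and a probability vector $w$ on $\Theta\setminus\{i\}$, let
$$T_{i,w}(F):=\operatorname{ess\,sup}\sum_jw_j\log(f_i/f_j).$$
We call a bounded pair $(F,G)$ *generic* if $\min_{i,w}[T_{i,w}(F)-T_{i,w}(G)]\ne0$. This excludes only the case in which the extreme likelihood ratios of $F$ weakly exceed those of $G$ and tie somewhere.

**Theorem 2.** *Let $d\ge1$, and let $F$ and $G$ be $B$-bounded.*

*(a) If $\eta:=\eta_d(F,G)>0$, then $F^n\succeq_{\mathsf X}G^n$ for each of the five classes $\mathsf X$ in Definition 1 and every $n\ge C(B/\eta)^2\log m$, where $C$ is an absolute constant.*

*(b) If $(F,G)$ is generic and $F^n\succeq_{\mathsf{FIN}_d}G^n$ for some $n$, then $\eta_d(F,G)>0$.*

*Consequently, for a generic pair, dominance in any one of the five classes at some sample size is equivalent to dominance in all five at all large sample sizes.*

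For $d\ge m-1$, the criterion is the known one for Blackwell dominance in large samples. It is due to Mu, Pomatto, Strack, and Tamuz (2021) for two states, to Farooq, Fritz, Haapasalo, and Tomamichel (2024) for finitely many states and signals, and to Haapasalo (2026) for general bounded experiments. The first of these papers uses large deviations and also bounds the sample size; the other two use preordered semirings. For $d<m-1$, the hypothesis of (a) is weaker, and Blackwell dominance may fail at every sample size (Proposition 2). Our proof does not use these results.

### 3.1. A Helly Property

The proof uses the geometry of the action space only through the following property.

**Definition 2.** A problem is *$k$-Helly* if the following holds for each $t\in\mathbb R^m$. Whenever every $S\subset\Theta$ with $|S|\le k$ admits an action $a$ with $u(a,\theta)\ge t_\theta$ for all $\theta\in S$, we have $V(z)\ge t\cdot z$ for all $z\in\mathbb R^m_+$.

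**Lemma 4.** *Every problem in $\mathsf{SQC}_d$ or $\mathsf{OPT}_d$ is $(d+1)$-Helly.*

*Proof.* For $\mathsf{SQC}_d$, apply Helly's theorem to the convex sets $\{a:u(a,\theta)\ge t_\theta\}$.

For $\mathsf{OPT}_d$, let $p$ be an extreme point of the set of minimizers of $V(p)-t\cdot p$ on $\Delta$. If $p$ is supported on at most $d+1$ states, the minimum is nonnegative by hypothesis, and we are done.

Otherwise, the face of $\Delta$ with $p$ in its relative interior has dimension at least $d+1$. Choose a small $d$-sphere $\Sigma$ centered at $0$ with $p+\Sigma$ contained in that face. For $v\in\Sigma$, the sets $A^*(p+v)$ and $A^*(p-v)$ are disjoint. Indeed, a common optimal action would make $V$ affine on $[p-v,p+v]$, so both endpoints would be minimizers and $p$ would not be extreme.

These sets are compact and convex, so
$$Y(v):=\{y\in\mathbb R^d:\ y\cdot(a-a')>0\ \text{ for all }a\in A^*(p+v),\ a'\in A^*(p-v)\}$$
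is a nonempty convex cone that omits $0$. Moreover, $Y(-v)=-Y(v)$. By upper hemicontinuity of $A^*$, the set $\{v:y\in Y(v)\}$ is open for each $y$. A partition of unity therefore gives a continuous selection $y(v)\in Y(v)$. Then $y(v)-y(-v)\in Y(v)$ defines an odd continuous map from $\Sigma$ to $\mathbb R^d\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. ∎

Related reductions have been obtained from first-order conditions. Examples are the pairwise signals of Kolotilin, Corrao, and Wolitzky (2025) and the flats of Finocchiaro, Frongillo, and Waggoner (2021). Lemma 4 needs neither derivatives nor concavity, and it allows dominated actions.

### 3.2. Sufficiency

Theorem 2(a) follows from Lemma 4 and the next result.

**Proposition 1.** *There is an absolute constant $C$ with the following property. If $F,G$ are $B$-bounded, $\eta:=\eta_d(F,G)>0$, and $n\ge C(B/\eta)^2\log m$, then $F^n$ is at least as good as $G^n$ in every $(d+1)$-Helly problem, under every full-support prior.*

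*Proof.* Let $K^F_{ij}$ be the Kullback–Leibler divergence of $F_i$ from $F_j$. Letting $b\downarrow0$ in $\alpha=e_i+b(e_i-e_j)$ gives
$$K^F_{ij}\ge K^G_{ij}+\eta\qquad(i\ne j).$$
Hoeffding's lemma gives $K^F_{ij}\le B^2/2$, so $\eta\le\min\{B,B^2/2\}$.

Put $\omega:=n\eta^2/B^2\ge C\log m$, and note that $n\eta\ge2\omega$. Call a quantity *small* if it is at most $m^ce^{-\omega/c}$ for an absolute constant $c>0$. We take $C$ so large that each small quantity below is at most $1/(32m)$, and that $n\eta/4\ge\log(8m)$. Within this proof, $f$ and $g$ denote the densities of $F^n$ and $G^n$.

The Helly property survives positive affine changes of the payoff in each state, so we absorb the prior into $u$. Let $\psi$ be an optimal decision rule for $G^n$, and put $\kappa:=1/(16m)$. After subtracting a suitable quantile from the payoff in each state, we may assume that
$$G^n_\theta\big(u(\psi,\theta)>0\big)\le\kappa\le G^n_\theta\big(u(\psi,\theta)\ge0\big)\quad\text{for every }\theta.\tag{2}$$

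Write $x^\pm:=\max\{\pm x,0\}$. The value of $G^n$ is $\Gamma-L$, where
$$\Gamma:=\sum_\theta\int g_\theta\,u(\psi,\theta)^+,\qquad L:=\sum_\theta\int g_\theta\,u(\psi,\theta)^- .$$
We will prove
$$\int V(f)^-\le L/2,\tag{3}$$
$$\int V(f)^+\ge\Gamma\quad\text{if }L\le2\Gamma.\tag{4}$$
If $L>2\Gamma$, then (3) gives $\int V(f)\ge-L/2\ge\Gamma-L$. Otherwise, (3) and (4) give the same conclusion.

We use the following averaging fact. Let $\gamma$ be a probability density for the signal of $G^n$. Let $E$ be an event with $\gamma$-probability at least $\pi>0$ on which $g_j\ge c_j\gamma$ for all $j\in S$, where $c_j\geq0$. Then some signal in $E$ prescribes an action $a$ with
$$\sum_{j\in S}c_j\,u(a,j)^-\le L/\pi.\tag{5}$$

*Step 1: Losses after typical signals.* Let $U_i$ be the event that $f_j\le e^{-n(K^G_{ij}+\eta/2)}f_i$ for all $j\ne i$. By Hoeffding's inequality, $F^n_i(U_i^c)\le me^{-\omega/8}$.

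By the same inequality and (2), the event
$$u(\psi,i)\ge0,\qquad g_j\ge e^{-n(K^G_{ij}+\eta/4)}g_i\ \text{ for all }j\ne i$$
has $G^n_i$-probability at least $\kappa-me^{-\omega/32}\ge\kappa/2$. Apply (5) with $\gamma=g_i$, and use the resulting action on $U_i$. This gives $V(f)^-\le(2L/\kappa)e^{-n\eta/4}f_i$ on $U_i$. Hence the integral of $V(f)^-$ over $\bigcup_iU_i$ is at most $L$ times a small quantity.

*Step 2: A bound on losses at every belief.* Let $\delta:=\eta/16$, and for $\alpha\in\Delta$ let $\phi(\alpha):=1-\sum_\theta\alpha_\theta^2$. Note that
$$1-\max_\theta\alpha_\theta\le\phi(\alpha)\le2(1-\max_\theta\alpha_\theta).$$
For $z\in\mathbb R^m_{++}$, define
$$M(z):=\max\big\{z^\alpha e^{-n\Lambda_G(\alpha)+2n\delta\phi(\alpha)}:\ \alpha\in\Delta,\ |\operatorname{supp}\alpha|\le d+1\big\}.$$
We claim that
$$V(z)\ge-2mL\,M(z).\tag{6}$$

Fix a nonempty $S$ with $|S|\le d+1$. Let $\alpha$ maximize $\log z^\alpha-n\Lambda_G(\alpha)+n\delta\phi(\alpha)$ among beliefs supported in $S$. Put $\gamma:=g^\alpha e^{-n\Lambda_G(\alpha)}$, which is the density of $n$ i.i.d. draws.

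For $j\in S$, the derivative of the objective in direction $e_j-\alpha$ is nonpositive. The derivative of $\phi$ in this direction is $2(1-\alpha_j)-2\phi(\alpha)$. Hence
$$\mathbb E_\gamma\log\frac{g_j}{g^\alpha}\ \ge\ \log\frac{z_j}{z^\alpha}-2n\delta\phi(\alpha)+2n\delta(1-\alpha_j).$$

The variable $\log(g_j/g^\alpha)$ is a sum of $n$ independent terms, each bounded in absolute value by $(1-\alpha_j)B$. It falls short of its mean by more than $2n\delta(1-\alpha_j)$ with probability at most $e^{-\omega/128}$. Therefore, with $\gamma$-probability at least $1/2$, we have $g_j\ge\gamma\,z_j/M(z)$ for all $j\in S$.

By (5), some action has $u(a,j)\ge t_j:=-2LM(z)/z_j$ for all $j\in S$. The vector $t$ does not depend on $S$, so the Helly property gives (6).

*Step 3: Proof of (3).* We discretize $\alpha$ by Maurey's sampling argument (Pisier, 1981). Let $r:=\lceil B^2/\delta\rceil$, so that $\max\{2,B\}\le r\le17B^2/\eta$. Let $\hat\alpha$ be the empirical distribution of $r$ independent draws from $\alpha$. Its support lies in that of $\alpha$, its mean is $\alpha$, and $\mathbb E\phi(\hat\alpha)=(1-1/r)\phi(\alpha)\ge\phi(\alpha)/2$.

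Let $i$ maximize $\alpha_i$. If $\xi_i=0$ and $|\xi_j|\le B$ for all $j$, then the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E\,e^{\hat\alpha\cdot\xi}=\Big(\sum_j\alpha_je^{\xi_j/r}\Big)^r\le e^{\alpha\cdot\xi+(1-\alpha_i)B^2/r}.$$
Take $\xi_j=\log(dG_j/dG_i)$, integrate against $G_i$, and apply Jensen's inequality. We obtain $\mathbb E\Lambda_G(\hat\alpha)\le\Lambda_G(\alpha)+\delta\phi(\alpha)$. Consequently,
$$\log z^\alpha-n\Lambda_G(\alpha)+2n\delta\phi(\alpha)\le\mathbb E\big[\log z^{\hat\alpha}-n\Lambda_G(\hat\alpha)+6n\delta\phi(\hat\alpha)\big].$$
It follows that
$$M(z)\le\sum_\theta z_\theta+\sum_\alpha z^\alpha e^{-n\Lambda_G(\alpha)+6n\delta\phi(\alpha)},$$
where the second sum runs over the nonnegative $\alpha\in I_d$ with $r\alpha\in\mathbb Z^m$.

For each $l\ge1$, at most $m^{l+1}$ of these $\alpha$ have $1-\max_\theta\alpha_\theta=l/r$. For each of them, the definition of $\eta$ shows that the term at $z=f$ has integral at most
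$$e^{-n(\eta-12\delta)l/r}\le e^{-l\omega/68}.$$
So the second sum has a small integral. By Step 1, the first sum has a small integral over the complement of $\bigcup_iU_i$. Combining these bounds with (6) and Step 1, we find that $\int V(f)^-$ is at most $L$ times a small quantity. This proves (3).

*Step 4: Strong evidence is at least nearly as likely under $F^n$.* Fix a state $i$. Let $X:=(\log(f_i/f_j))_{j\ne i}$ under $F^n_i$, and $Y:=(\log(g_i/g_j))_{j\ne i}$ under $G^n_i$. Put
$$\pi(y):=\Pr\big(X_j\ge y_j+\log(8m)\ \text{ for all }j\ne i\big).$$
We construct a function $W\ge0$ such that $\mathbb E\,W(Y)$ is small and
$$\pi(y)\ge\frac1{2(1+W(y))}\quad\text{whenever }W(y)<\infty.\tag{7}$$

For $\beta\in\mathbb R_+^{\Theta\setminus\{i\}}$, let $|\beta|:=\sum_j\beta_j$ and $\lambda_F(\beta):=\Lambda_F((1+|\beta|)e_i-\beta)$, and define $\lambda_G$ likewise. Then $\mathbb Ee^{\beta\cdot X}=e^{n\lambda_F(\beta)}$, $\mathbb Ee^{\beta\cdot Y}=e^{n\lambda_G(\beta)}$, and $\lambda_F(\beta)\ge\lambda_G(\beta)+\eta|\beta|$.

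With $h:=\eta/(8B^2)$, define
$$W(y):=\sum_\beta\exp\big(\beta\cdot y-n\lambda_G(\beta)-n\eta|\beta|/8\big),$$
where $\beta\ne0$ ranges over the vectors with coordinates in $\{0,h,2h,\dots\}$. Then $\mathbb E\,W(Y)\le\sum_{l\ge1}(me^{-\omega/64})^l$, which is small.

Given any $\beta\ge0$, let $\hat\beta_j/h$ be independent Poisson variables with means $\beta_j/h$. If $|\xi_j|\le B$ for all $j$, then
$$\mathbb Ee^{\hat\beta\cdot\xi}=\exp\sum_j\frac{\beta_j}{h}(e^{h\xi_j}-1)\le e^{\beta\cdot\xi+hB^2|\beta|}.$$
As in Step 3, this gives $\mathbb E\lambda_G(\hat\beta)\le\lambda_G(\beta)+\eta|\beta|/8$. Hence, for every $\beta\ge0$,
$$\beta\cdot y+\tfrac34n\eta|\beta|-n\lambda_F(\beta)\ \le\ \mathbb E\big[\hat\beta\cdot y-n\lambda_G(\hat\beta)-n\eta|\hat\beta|/8\big]\ \le\ \log(1+W(y)).\tag{8}$$

Suppose $W(y)<\infty$. By (8), the function $\beta\cdot y+\frac12n\eta|\beta|-n\lambda_F(\beta)$ tends to $-\infty$ as $|\beta|\to\infty$, so it has a maximizer $\beta\ge0$. Tilt $F^n_i$ by the density $e^{\beta\cdot X-n\lambda_F(\beta)}$. By the first-order conditions, the tilted mean of $X_j$ is at least $y_j+n\eta/2$, with equality if $\beta_j>0$.

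By Hoeffding's inequality, with tilted probability at least $1/2$, every $X_j$ lies within $n\eta/4$ of its tilted mean. On this event, $X_j\ge y_j+\log(8m)$ for all $j$, and $\beta\cdot X\le\beta\cdot y+\frac34n\eta|\beta|$. By (8), the tilting density is at most $1+W(y)$ there. This proves (7).

*Step 5: Proof of (4).* Suppose $\Gamma>0$ and $L\le2\Gamma$. Choose a state $i$ that contributes at least $\Gamma/m$ to $\Gamma$. Let $E$ be the event that
$$u(\psi,i)>0\quad\text{and}\quad4m\,g_i\,u(\psi,i)\ge\sum_jg_j\,u(\psi,j)^- .$$
Outside $E$, state $i$ contributes at most $L/(4m)\le\Gamma/(2m)$ to $\Gamma$. Hence $\int_Eg_i\,u(\psi,i)\ge\Gamma/(2m)$, while $G_i^n(E)\le\kappa$ by (2).

Take a signal in $E$, with action $a$ and with $Y=y$. On the event defining $\pi(y)$, we have $f_j/f_i\le g_j/(8mg_i)$ for all $j\ne i$, where $g$ is evaluated at that signal. Therefore $V(f)\ge u(a,f)\ge f_i\,u(a,i)/2$ on that event.

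Writing $\Pi:=\int V(f)^+$, we conclude that $\Pi\ge u(\psi,i)\,\pi(Y)/2$ throughout $E$. By (7),
$$\frac\Gamma{2m}\le\int_Eg_i\,u(\psi,i)\le4\Pi\big(\kappa+\mathbb E\,W(Y)\big)\le\frac\Pi{2m}.$$
This proves (4) and the proposition. ∎

### 3.3. Necessity

We now prove Theorem 2(b). Fix $S\subset\Theta$ with $|S|\geq 2$, a state $i\in S$, and positive weights $(\xi_j)_{j\in S}$ with $\xi_i=1$. We use two kinds of problems.

- The *threshold problem* has two actions and value $\big(z_i-\sum_{j\in S\setminus\{i\}}\xi_jz_j\big)^+$.
- In the *exclusion problem*, the decision maker names some $j\in S$ and loses $\xi_j$ if the state is $j$. It has $|S|$ actions and value $-\min_{j\in S}\xi_jz_j$.

Passing to $n$ draws multiplies $R_\alpha$ and $T_{i,w}$ by $n$. So it suffices to prove the following lemma.

**Lemma 5.** *Let $F,G$ be bounded. Suppose that, under the uniform prior, $F$ is at least as good as $G$ in all threshold problems and in all exclusion problems with at most $d+1$ actions. Then $\eta_d(F,G)\ge0$, and the inequality is strict if the pair is generic.*

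*Proof.* Let $\alpha\in I_d$ have support $S$, and pick $i$ with $\alpha_i>0$. On $(0,\infty)^{S\setminus\{i\}}$, let $d\mu(\xi):=\prod_j\xi_j^{-\alpha_j-1}d\xi_j$. Substituting $\xi_j=\zeta_jz_i/z_j$ gives
$$c_\alpha z^\alpha=\begin{cases}\int\min_{j\in S}\xi_jz_j\;d\mu(\xi)&\text{if }\alpha\ge0,\\[2pt]\int\big(z_i-\sum_{j\in S\setminus\{i\}}\xi_jz_j\big)^+d\mu(\xi)&\text{if }\alpha_i>1.\end{cases}\tag{9}$$
In the first case $c_\alpha=1/\prod_{j\in S}\alpha_j$. In the second, $c_\alpha$ is a convergent Dirichlet integral. Integrating (9) at $z=f$ and at $z=g$ gives $R_\alpha(F)\ge R_\alpha(G)$.

For $\alpha=e_i+b(e_i-w)$ with $b>-1/2$ and $b\ne0$, we have
$$R_\alpha(F)=\frac1b\log\mathbb E_{F_i}\exp\Big(b\sum_jw_j\log\frac{f_i}{f_j}\Big).\tag{10}$$
This expression is Lipschitz in $w$, uniformly in $b$. It tends to $\sum_jw_jK^F_{ij}$ as $b\to0$, and to $T_{i,w}(F)$ as $b\to\infty$. In particular, $T_{i,w}(F)\ge T_{i,w}(G)$.

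Now let the pair be generic, so that these last inequalities are all strict. For $i\ne j$, choose $\xi$ strictly between the essential suprema of $g_i/g_j$ and $f_i/f_j$. Then
$$\Phi_{ij}(\xi):=\int(f_i-\xi f_j)^+-\int(g_i-\xi g_j)^+>0.$$
Thus $F$ is strictly better in a threshold problem with $\xi_j=\xi$ and all other free weights near zero. Since $-\min\{z_i,\xi z_j\}=(z_i-\xi z_j)^+-z_i$, it is also strictly better in an exclusion problem with $\xi_j=\xi$ and all other free weights large.

By continuity in the weights and (9), $R_\alpha(F)>R_\alpha(G)$ for every $\alpha\in I_d$. Moreover, since $(x\log x)''=1/x$,
$$K^F_{ij}-K^G_{ij}=\int_0^\infty\Phi_{ij}(\xi)\,\frac{d\xi}{\xi}>0 .$$

Every sequence in $I_d$ has a subsequence that either converges in $I_d$, or has the form used in (10) with $i$ fixed, $w$ convergent, and $b$ tending to $0$ or $\infty$. In each case $R_\alpha(F)-R_\alpha(G)$ has a positive limit. Hence $\eta_d(F,G)>0$. ∎

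The pairs in Theorem 1 can be chosen generic. Add to $F$ an independent finite signal that is nearly uninformative but has a different distribution in each state. This strictly raises every $T_{i,w}(F)$ and preserves both conclusions of Theorem 1. For the resulting pairs, Theorem 2 shows that the reversal disappears in large samples.

### 3.4. Dependence on the Dimension

Large samples remove the distinctions among the five classes. The distinctions among dimensions remain.

**Proposition 2.** *For every $d\ge1$, there is a generic bounded pair on $d+2$ states with $\eta_d(F,G)>0>\eta_{d+1}(F,G)$. Thus $F^n\succeq_{\mathsf{OPT}_d}G^n$ for all large $n$, while $F^n\succeq_{\mathsf{FIN}_{d+1}}G^n$ fails for every $n$.*

*Proof.* Let $k:=d+1$ and $\pi:=1/(16k)$. The experiment $G$ reports the true state with probability $\varepsilon\le1/2$, and each other state with probability $(1-\varepsilon)/k$. Fix $\varepsilon>0$ so small that $\int g^{\bar p}<\pi$. Let $B_G$ bound the log-likelihood ratios of $G$, so that $R_\alpha(G)\le B_G$ for all $\alpha\in I_d$.

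The experiment $F$ reports nothing with probability $\pi$. Otherwise it reports a state, and each wrong report has conditional probability $\varepsilon'>0$. Since $\int f^{\bar p}\ge\pi$, we have $\eta_{d+1}<0$.

Put $t_0:=1/(B_G+2)$. Choose $\varepsilon'$ so small that $m(\varepsilon')^{t_0}\le\pi$ and $K^F_{ij}\ge B_G+1$ for all $i\ne j$. Consider $\alpha\in I_d$. If $\alpha$ has a negative coordinate, then (10) and Jensen's inequality give $R_\alpha(F)\ge B_G+1$.

Otherwise, let $t:=1-\max_\theta\alpha_\theta$. If $t\ge t_0$, then $\int f^\alpha\le2\pi$, so $R_\alpha(F)\ge t^{-1}\log(8k)$. A report outside the support of $\alpha$ gives $\int g^\alpha\ge1/(2k)$, so $R_\alpha(G)\le t^{-1}\log(2k)$.

If $t<t_0$, consider the ray from the nearest vertex through $\alpha$. The function $\Lambda_F$ is convex along it and vanishes at the vertex. Hence $R_\alpha(F)$ is at least its value at the point of the ray with $t=t_0$, which is at least $B_G+2$.

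In all cases $R_\alpha(F)-R_\alpha(G)\ge1$. Thus $\eta_d\geq1$, and the pair is generic by (10). The last assertion follows from Theorem 2(a) and Lemma 5. ∎

## 4. Relation to the Local Single-Crossing Property

Suppose the states and finitely many actions are ordered. Following Chen (2026), the problem is *locally single-crossing (LSC)* if the payoff gain from each action to the next is nonpositive on some nonempty proper initial segment of the states and nonnegative on the rest. Chen shows that scalar quasi-concave problems are LSC after the states are relabeled.

Let $\mathsf{LSC}$ be the class of finite problems that are LSC under some relabeling. For generic pairs in large samples, this class is as demanding as the class of all problems.

**Proposition 3.** *For a generic bounded pair, $F^n\succeq_{\mathsf{LSC}}G^n$ holds for some $n$ if and only if, for all large $n$, $F^n$ is at least as good as $G^n$ in every decision problem. With three states, there is a generic bounded pair such that $F^n\succeq_{\mathsf{OPT}_1}G^n$ for all large $n$, while $F^n\succeq_{\mathsf{LSC}}G^n$ holds for no $n$.*

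*Proof.* A threshold problem is LSC when the action with zero payoff comes first and state $i$ comes last. In an exclusion problem, order the actions by decreasing named state. Passing from action $j$ to the next action $j'<j$ changes the payoff by $-\xi_{j'}$ in state $j'$, by $\xi_j$ in state $j$, and by zero elsewhere. Hence every exclusion problem is LSC.

By Lemma 5, dominance in $\mathsf{LSC}$ at some sample size gives $\eta_{m-1}(F,G)>0$. Every problem is $m$-Helly, so Proposition 1 gives dominance in all problems for large $n$. The converse is immediate. For the second assertion, take $d=1$ in Proposition 2. ∎
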